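# Trading Money for Equitability in Envy-free Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monetary transfers can make an allocation of indivisible items both envy-free and equitable, but the transfers may be very large. We determine how much money is needed when envy-freeness is exact and utilities may differ by $\delta$. There are $n$ agents with additive valuations over $m$ items. Item values lie in $[-1,1]$, and all agents give the same value to the whole set. For large $n$, $m\ge n^2$ and $\delta\le c\sqrt n$, the worst-case subsidy per agent is

$$\Theta\!\left(m\Big/\Big(1+\delta^2+\frac{\ln n}{\ln(2+\delta^{-2}\ln n)}\Big)\right).$$

For goods and $\delta\ge C\sqrt n$, the dependence on $m$ disappears and two dollars per agent suffice. Here $c$ and $C$ are absolute constants. One of our tools extends Spencer's discrepancy theorem to arbitrarily many constraints, of which few are violated at any one point.

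## 1 Introduction

An outcome is envy-free if no agent prefers what another agent gets, and equitable if all agents have the same utility. Aziz [2] showed that monetary transfers can deliver both properties together. The cost can be high. Even if each item is worth at most one dollar, one agent may have to take everything while every other agent is paid $m$ dollars. For additive goods, either property alone costs one dollar per agent [4, 21].

We ask what lies between these bounds: if envy must vanish and utilities may differ by $\delta$, how much money is required?

**Contributions.** We consider additive valuations with item values in $[-1,1]$ that are *normalized*, meaning that the agents agree on the value of the whole set. Define

$$\kappa(n,\delta)=1+\delta^2+\frac{\ln n}{\ln(2+\delta^{-2}\ln n)},\qquad \kappa(n,0)=1.$$

Our main result, Theorem 2, is that the worst-case subsidy per agent is $\Theta(m/\kappa(n,\delta))$ whenever $n$ is large, $m\ge n^2$ and $\delta\le c\sqrt n$. The upper bound is existential and allows values of both signs. The lower bound holds for goods alone and for chores alone.

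For goods, we also give a randomized algorithm that achieves $\delta=O(\sqrt n)$ with two dollars per agent (Theorem 1). For goods, large $n$ and $m\ge n^2$, the two theorems give the following picture.

| Permitted difference in utilities | Worst-case subsidy per agent |
|---|---|
| $\delta\le 1/n$ | $\Theta(m)$ |
| $\delta=1$ | $\Theta(m\log\log n/\log n)$ |
| $\sqrt{\ln n}\le\delta\le c\sqrt n$ | $\Theta(m/\delta^2)$ |
| $\delta\ge C\sqrt n$ | between $1$ and $2$ |

To keep payments small, the items must be spread over many agents. Below $\sqrt n$, the agents cannot in general be made to agree on the values of the bundles. We show that it is enough for each bundle to have several nearly highest bidders, who may vary from bundle to bundle. We construct $k$ such bundles with error $O(\sqrt k)$, however large $n$ is. For very small $\delta$, a separate geometric argument gives the logarithmic term of $\kappa$.

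## 2 Related Work

Halpern and Shah [10] studied the subsidy needed for envy-freeness. One dollar per agent suffices for additive goods [4], and also for additive mixtures of goods and chores [16].

Aziz [2] characterized the allocations that payments can make both envy-free and equitable under additive valuations. He observed that a total subsidy of $(n-1)m$ may be needed. Wang and Wei [21] gave tight bounds for goods and for chores. These bounds concern exact equitability without normalization. Hosseini et al. [12] studied normalized instances without money and showed that the two "up to one item" relaxations can be incompatible.

Manurangsi and Suksompong [18] applied the discrepancy bounds of Spencer [20] and of Doerr and Srivastav [6] to fair division. Dupré la Tour and Fujii [7] used discrepancy to bound subsidies. In our setting, these methods readily give $\delta=O(\sqrt n)$ with $O(\sqrt n)$ dollars per agent. They require approximate agreement among all agents, for which an error of order $\sqrt n$ is unavoidable [17]. Our lower bound borrows repeated Hadamard columns from [17] and complementary agents from [18].

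Lemma 3 builds on the barrier and regularization proofs of Spencer's theorem [3, 19]. Other borrowed ideas are credited where they are used.

## 3 Setup

There is a set $N$ of $n\ge2$ agents and a set $T$ of $m$ items. Each valuation $v_i$ is additive, with $v_i(g)\in[-1,1]$, and $v_1(T)=\dots=v_n(T)$. The items are *goods* if all values are nonnegative and *chores* if all are nonpositive.

An *outcome* $(X,p)$ consists of a partition $X_1,\dots,X_n$ of $T$ and payments $p_i$ made by the agents. Agent $i$ has utility $u_i=v_i(X_i)-p_i$. The outcome is *envy-free* if $u_i\ge v_i(X_j)-p_j$ for all $i,j$. It is *$\delta$-equitable* if $|u_i-u_j|\le\delta$ for all $i,j$.

Adding a constant to all payments preserves both properties. We may therefore make the payments sum to zero, or give agent $i$ the subsidy $\max_jp_j-p_i$. The *cost* of an outcome is the largest such subsidy, $\max_jp_j-\min_jp_j$. This is what we mean by the subsidy per agent.

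We use two standard facts.

* **(E1)** Any $n$ disjoint bundles can be assigned to the agents with envy-free payments. A maximum-weight assignment and its dual prices do this in polynomial time [9, 10].
* **(E2)** Given envy-free outcomes on two disjoint sets of items, uniting each agent's bundles and adding her payments gives an envy-free outcome. This follows from additivity.

For vectors, $|\cdot|$ is the Euclidean norm. All implicit constants are absolute.

## 4 Necessary and sufficient conditions for small payments

Call agent $j$ *$\delta$-top* for a set $S$ if $v_j(S)\ge\max_iv_i(S)-\delta$. A $0$-top agent is called *top*. Our necessary condition is an approximate form of Aziz's transfer-stability.

**Lemma 1.** *In an envy-free and $\delta$-equitable outcome, every agent is $\delta$-top for her own bundle.*

*Proof.* We have $v_i(X_j)-p_j\le u_i\le u_j+\delta=v_j(X_j)-p_j+\delta$. ∎

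The lemma holds for arbitrary valuations, and it explains our assumptions.

**Example 1.** Let $v_1(S)=|S|/2$. If all other agents have the unnormalized valuation $|S|/4$, each of them can hold at most $4\delta$ items. If they instead have the normalized superadditive valuation $|S|^2/(2m)$, each holds at most $4\delta$ or at least $m-4\delta$ items. In both cases the cost is at least $m/2-O(n\delta)$.

A *$\delta$-plan of load $b$* is a partition of $T$ into sets $Y_1,\dots,Y_n,F_1,\dots,F_k$, where $k\ge0$, such that:

* every set has at most $b$ items;
* agent $j$ is top for $Y_j$;
* every $F_l$ has at least $k+1$ agents who are $\delta$-top for it.

**Lemma 2.** *A $\delta$-plan of load $b$ yields an envy-free and $\delta$-equitable outcome of cost at most $4b$.*

*Proof.* Apply (E1) to $F_1,\dots,F_k$ and $n-k\ge1$ empty bundles. The empty bundles carry equal payments, which we shift to zero. All utilities are then nonnegative.

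For each $F_l$, some $\delta$-top agent $i$ holds an empty bundle. If $j$ holds $F_l$, then
$$v_j(F_l)-\delta\le v_i(F_l)\le p_j\le v_j(F_l).$$
Thus all utilities lie in $[0,\delta]$ and all payments lie in $[-b,b]$.

Separately, give $Y_j$ to agent $j$ for the payment $v_j(Y_j)$. This is envy-free and gives everyone utility zero. Combine the two outcomes by (E2). ∎

## 5 Two ways to spread the items

### 5.1 Keeping the highest bids close

The bound in the following extension of Spencer's theorem does not depend on the number of functions.

**Lemma 3.** *Let $f_1,\dots,f_q$ be functions on $[-1,1]^S$. Suppose that each is a minimum of finitely many affine functions whose linear coefficients lie in $[-1,1]$. Suppose also that $f_i(0)\le0$ for all $i$, and that at every point at most $K\ge1$ of the functions are positive. Then some $x\in\{-1,1\}^S$ has $f_i(x)\le61\sqrt K$ for all $i$.*

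*Proof.* Let $\varphi(t)=0$ for $t\le0$, let $\varphi(t)=\int_0^t (s/(1-s))^2\,ds$ for $0<t<1$, and let $\varphi(t)=\infty$ for $t\ge1$. This function is nondecreasing, twice continuously differentiable below $1$, and tends to infinity at $1$. Put
$$\nu(x)=\sum_{g\in S}(1-x_g^2),\qquad h(\nu)=60\sqrt{\frac{K\nu}{K+\nu}}.$$
The function $h$ is concave, and $h'(\nu)=30K^{3/2}\nu^{-1/2}(K+\nu)^{-3/2}>0$ for $\nu>0$.

Choose $x$ in the cube and $b\ge0$ to minimize
$$G(x,b)=b+\frac1{\sqrt K}\sum_i\varphi\!\left(\frac{f_i(x)-b}{\sqrt K}\right)+h(\nu(x)).$$
The minimum exists, and it is at most $G(0,0)\le60\sqrt K$. Hence $f_i(x)<b+\sqrt K\le61\sqrt K$ for all $i$. It remains to show that $x$ is a vertex.

Let $t_i=(f_i(x)-b)/\sqrt K$ and $I=\{i:t_i>0\}$, so that $|I|\le K$. For $i\in I$, put $\omega_i=t_i/(1-t_i)$. Then $\varphi'(t_i)=\omega_i^2$ and $\varphi''(t_i)=2\omega_i(1+\omega_i)^2$. The inequality $\partial G/\partial b\ge0$ and Cauchy–Schwarz give
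$$\sum_{i\in I}\omega_i^2\le K,\qquad \sum_{i\in I}\omega_i\le K.\tag{1}$$

Suppose that $x$ has $r\ge1$ coordinates in $(-1,1)$. Then $0<\nu(x)\le r$. Replace each $f_i$ by an affine piece that attains its value at $x$, and let $a_i$ be the gradient of that piece. This can only increase $G$ and leaves its value at $(x,b)$ unchanged. So $(x,b)$ is still a minimizer.

Along a unit vector $e$ supported on the $r$ fractional coordinates, the second derivative of the new objective is at most
$$K^{-3/2}\sum_{i\in I}2\omega_i(1+\omega_i)^2\langle a_i,e\rangle^2-2h'(\nu(x)).\tag{2}$$
We reach a contradiction by making (2) negative. If $r>K$, take $e$ orthogonal to every $a_i$ with $i\in I$.

Otherwise $r\le K$. Require $e$ to be orthogonal to $a_i$ for the $\lfloor r/2\rfloor$ indices with the largest $\omega_i$, or for all of $I$ if it is smaller. This leaves a subspace of dimension at least $r/2$. By (1), the remaining indices have $\omega_i\le\sqrt{2K/r}$. Summing over them gives
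$$\sum2\omega_i(1+\omega_i)^2\le2\bigl(1+\sqrt{2K/r}\bigr)\cdot2K\le10K^{3/2}/\sqrt r.$$
Over an orthonormal basis of the subspace, each $\langle a_i,e\rangle^2$ averages at most $r/(r/2)=2$. Some basis vector therefore makes the first term of (2) at most $20/\sqrt r$. On the other hand, $2h'(\nu(x))\ge60/(2^{3/2}\sqrt r)>21/\sqrt r$. ∎

We combine the lemma with recursive halving, as in [6].

**Lemma 4.** *If $k\le n/2$ is a power of two, there is a $488\sqrt k$-plan of load $m/k+122\sqrt k$.*

*Proof.* For $w\in\mathbb R^n$, let $\tau(w)$ be the average of the $2k$ largest coordinates of $w$. Equivalently, it is the maximum average over sets of $2k$ coordinates. Write $v(S)=(v_i(S))_i$ and
$$\operatorname{gap}(S)=\max_iv_i(S)-\tau(v(S)).$$
Normalization gives $\operatorname{gap}(T)=0$.

For $x\in[-1,1]^S$, let $w^\pm(x)=\sum_{g\in S}v(g)(1\pm x_g)/2$. Consider the functions
$$w_i^\pm(x)-\tau(w^\pm(x))-\tfrac12\operatorname{gap}(S)\quad(i\in N),\qquad \pm\sum_{g\in S}x_g.$$
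They have the form required by Lemma 3 and are nonpositive at $0$. Fewer than $2k$ coordinates of any $w$ exceed $\tau(w)$, so we may take $K=4k$.

Put $E=122\sqrt k$. Lemma 3 splits $S$ into two sets, each with gap at most $\operatorname{gap}(S)/2+E$ and size at most $(|S|+E)/2$. Recursing from $T$ gives $k$ sets $F_l$, each with gap at most $2E$ and size at most $m/k+E$.

Finally, $\tau(w)$ is at most the mean of the largest and the $(k+1)$st largest coordinates of $w$. Hence at least $k+1$ agents are $4E$-top for each $F_l$. Take every $Y_j$ empty. ∎

### 5.2 Separating the bidders or using many small bundles

For small $\delta$ we use the following theorem of Kulkarni, Reis and Rothvoss [13].

**Subgaussian signs.** *There is an absolute constant $\sigma$ with the following property. Any finite sequence of vectors of norm at most $1$ can be given random signs so that every signed prefix sum $Z$ satisfies $\mathbb E\exp(\langle Z,\theta\rangle^2/\sigma^2)\le2$ for every unit vector $\theta$.*

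We need two consequences. The first uses bit-by-bit rounding [15], and the second uses Chobanyan's rearrangement [5].

**Lemma 5.**

*(i) Let $u_g$, for $g\in T$, be vectors of norm at most $2$. Let $x_0,\dots,x_d\in[0,1]^T$ sum to the all-ones vector, and fix $q$ test vectors. There is a partition $X_0,\dots,X_d$ of $T$ such that, for every $j$ and every test vector $\theta$,*
$$\Bigl|\Bigl\langle\theta,\sum_{g\in X_j}u_g-\sum_gx_j(g)u_g\Bigr\rangle\Bigr|=O\bigl(|\theta|\sqrt{\ln(2q(d+1))}\bigr).$$

*(ii) Any $m$ vectors in $[-1,1]^q$ with sum zero can be ordered so that all but at most $2^{-q}m$ of the prefix sums have norm $O(q)$.*

*Proof.* (i) After an arbitrarily small perturbation, all $x_j(g)$ are multiples of some $2^{-t}$. If $t\ge1$, then for each $g$ an even number of them are odd multiples. Pair these up. Within each pair $(j,j')$, move $2^{-t}$ from one entry to the other, in a direction given by a sign.

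Apply subgaussian signs to the vectors $u_g\otimes(e_j-e_{j'})$, scaled by a constant. By a union bound, some choice of signs changes every tested quantity by $O(2^{-t}|\theta|\sqrt{\ln(2q(d+1))})$. All entries are now multiples of $2^{1-t}$. Repeat, and sum the errors.

(ii) Choose an order $a_1,\dots,a_m$ whose prefix sums $A_t$ minimize $Q=(\frac1m\sum_t|A_t|^q)^{1/q}$. Give the vectors subgaussian signs, and let $Z_t$ be the signed prefix sums. A $\frac12$-net of the sphere with at most $5^q$ points gives
$$\Pr[|Z_t|>2s\sqrt q]\le2\cdot5^qe^{-s^2/\sigma^2}.$$
Thus $(\mathbb E|Z_t|^q)^{1/q}=O(q)$, and we can fix signs with $(\frac1m\sum_t|Z_t|^q)^{1/q}=O(q)$.

List the positive vectors in order, followed by the negative vectors in reverse order. The new prefix sum ending at $a_t$ is either $(A_t+Z_t)/2$ or $a_t-(A_t-Z_t)/2$. Minimality and Minkowski's inequality give $Q\le Q/2+O(q)$, so $Q=O(q)$. By Markov's inequality, at most $2^{-q}m$ indices have $|A_t|>2Q$. ∎

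**Lemma 6.** *There is an absolute constant $C_1$ with the following property. If $d\ge2$ is an integer, $0<\delta\le\sqrt d$, $n\ge(C_1\sqrt d/\delta)^{C_1d}$ and $m\ge n^2$, then there is a $\delta$-plan of load $O(m/d)$.*

*Proof.* Let $\bar v$ be the average valuation, and put $y_i=(v_i-\bar v)/2\in[-1,1]^T$. Then $\sum_iy_i=0$ and $y_i(T)=0$. Set $\Lambda_0=C_0d^{17}\ln n$. We first choose $C_0$ large and then choose $C_1$ large. In particular, $d\le\ln n$.

*Choosing coordinates.* We use the maximum-volume method [8]. Let $\Delta_0=1$. Let $\Delta_r$ be the maximum of $|\det(\langle y_{i_a},z_b\rangle)_{a,b\le r}|$ over agents $i_1,\dots,i_r$ and vectors $z_1,\dots,z_r\in[-1,1]^T$.

Let $\Lambda\ge\Lambda_0$ be the least number for which $\max_{0\le r\le d}\Delta_r\Lambda^{-r}$ is attained at some index $r'<d$. If $\Lambda>\Lambda_0$, continuity shows that the maximum is also attained at $d$.

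For any maximizing index $r$, take agents $i_a$, vectors $z_b$ and the matrix $B$ attaining $\Delta_r>0$. Define
$$\zeta_a=\sum_b(B^{-1})_{ba}z_b,\qquad P_i=(\langle y_i,\zeta_a\rangle)_{a\le r}.$$
The entries of $B^{-1}$ are at most $\Delta_{r-1}/\Delta_r\le1/\Lambda$ in absolute value. Together with Cramer's rule, this gives
$$\|\zeta_a\|_\infty\le d/\Lambda,\qquad P_i\in[-1,1]^r,\qquad P_{i_a}=e_a.\tag{3}$$
If $r<d$, we also have
$$y_i=\sum_aP_{ia}y_{i_a}+\rho_i,\qquad \|\rho_i\|_1\le\Lambda,\qquad\|\rho_i\|_\infty\le d.\tag{4}$$
Indeed, bordering $B$ by $y_i$ and any $z\in[-1,1]^T$ gives the determinant $\det B\cdot\langle\rho_i,z\rangle$. Its absolute value is at most $\Delta_{r+1}\le\Lambda\Delta_r$.

From now on, take $r=d$ if $\Lambda>\Lambda_0$, and $r=r'$ otherwise. Call a point $P_i$ *exposed* if, among these points, it is farthest from some centre $o$ with $|o|\le d^2$. Choose a maximal set $S$ of agents whose points are exposed and pairwise more than $1/(2d)$ apart.

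*Case 1: $|S|\ge d$.* Take $d$ of these points $P^1,\dots,P^d$, with centres $o_j$. Put $\theta_j=P^j-o_j$, so that $|\theta_j|\le2d^2$. Expanding $|P_i-o_j|^2\le|P^j-o_j|^2$ gives
$$\langle P^j-P_i,\theta_j\rangle\ge\tfrac12|P^j-P_i|^2.\tag{5}$$
The sets $N_j=\{i:|P_i-P^j|\le1/(4d)\}$ are pairwise disjoint.

Define fractional bundles
$$x_j=\frac{\mathbf 1}{d+1}+\frac{\Lambda}{4d^6}\sum_a\theta_{ja}\zeta_a\quad(1\le j\le d),\qquad x_0=\mathbf 1-\sum_{j=1}^dx_j.$$
By (3), each perturbation has entries of absolute value at most $1/(2d^2)$. Thus all entries of $x_0,\dots,x_d$ lie in $[0,2/(d+1)]$. For $j\ge1$ we have $\langle y_i,x_j\rangle=\frac{\Lambda}{4d^6}\langle P_i,\theta_j\rangle$. By (5), every agent outside $N_j$ falls short of the maximum of this quantity by more than $\Lambda/(128d^8)$.

To round these bundles, use decomposition (4) for the index $r'$. Denote its agents by $i'_a$ and its coefficient vectors by $P'_i$. Set
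$$u_g=\bigl(e_g,\ d^{-1/2}(1,y_{i'_1}(g),\dots,y_{i'_{r'}}(g))\bigr).$$
Then $|u_g|^2\le2$. The value $y_i(g)$ is the inner product of $u_g$ with $(\rho_i,0,\sqrt d\,P'_i)$, whose squared norm is at most $d\Lambda+d^2$. Cardinality is represented by a test vector of norm $\sqrt d$.

Lemma 5(i) gives bundles $X_0,\dots,X_d$ of size $O(m/d)$, with an error of $O(\sqrt{d\Lambda\ln n})$ in every $y_i(X_j)$. For large $C_0$, this error is below $\Lambda/(256d^8)$. Hence every top agent for $X_j$ belongs to $N_j$, for each $j\ge1$. Give each bundle, including $X_0$, to a top agent. Nobody gets more than two bundles, so we have a $0$-plan of load $O(m/d)$.

*Case 2: $|S|<d$.* For a unit vector $w$, let $P$ be a point farthest from $-d^2w$. Since $|P|^2\le d$, every $i$ satisfies
$$\langle P_i,w\rangle\le\langle P,w\rangle+\frac1{2d}\le\max_{s\in S}\langle P_s,w\rangle+\frac1d.$$
Thus every $P_i$ is within distance $1/d$ of the convex hull of $\{P_s:s\in S\}$.

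This rules out $r=d$. In that case the hull would lie in a proper subspace, and some $e_a$ would be at distance at least $1/\sqrt d$ from it. So $r=r'$ and $\Lambda=\Lambda_0$.

Write $P_i$ as a point of the hull plus an error, whose $\ell_1$-norm is at most $1$. Let $S'=S\cup\{i_1,\dots,i_r\}$, which has at most $2d$ elements. Applying (4) to $i$ and to the agents in $S$ gives
$$y_i=\sum_{s\in S'}\lambda_{is}y_s+\tilde\rho_i,\qquad\sum_s|\lambda_{is}|\le2,\qquad\|\tilde\rho_i\|_1\le2\Lambda_0.\tag{6}$$

Order the items by applying Lemma 5(ii) to the vectors $(y_s(g))_{s\in S'}$, padded with zeros to dimension $2d$. Call a time $t\in\{1,\dots,m\}$ *good* if its prefix sum lies in the ball of radius $O(d)$ given by that lemma. At most $m/d$ times are not good. By a volume comparison, this ball meets at most $J=(O(\sqrt d/\delta))^{2d}$ cells of a grid of side $\delta/16$.

Put $L=16d\Lambda_0/\delta\ge d$. For large $C_1$,
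$$JL\le(O(\sqrt d/\delta))^{3d}\ln n\le n/10.$$
Divide the times into at most $3L$ consecutive windows, each of length at most $m/L$.

In each window, start at the first good time $t$. Find the last good time $t'$ in the window whose prefix sum is in the same cell. If $t'>t$, make the items $t+1,\dots,t'$ a *piece*. Start again at the next good time after $t'$.

Each cell is used at most once per window, so there are at most $3JL\le3n/10$ starts and at most that many pieces. An item outside all pieces corresponds to a start or to a time that is not good. There are at most $2m/d$ such items. Give their union to a top agent for it.

Every piece $F$ has at most $m/L$ items and satisfies $|y_s(F)|\le\delta/16$ for $s\in S'$. By (6), $y_i(F)\le\delta/8+\tilde\rho_i(F)$ for every $i$.

If $\max_iy_i(F)>\delta/4$, give $F$ to a top agent $i$. Then $\tilde\rho_i(F)>\delta/8$. Each agent therefore receives at most $16\Lambda_0/\delta=L/d$ such pieces, containing at most $m/d$ items in all. Let $Y_i$ be everything given to agent $i$ so far. By additivity, she is top for $Y_i$.

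For every remaining piece, the numbers $y_i(F)$ have mean zero and maximum at most $\delta/4$. At least half of them are within $\delta/2$ of their maximum. So at least $n/2$ agents are $\delta$-top for $F$. This exceeds the number of pieces, and the remaining pieces can serve as $F_1,\dots,F_k$. ∎

## 6 An algorithm that uses two dollars per agent

In this section all items are goods. We start from bundles of nearly equal value and use a reserve of goods to replace most of the payments. The basic step is envy-cycle elimination [14] with prices, in the spirit of [1].

**Lemma 7.** *Consider an envy-free outcome on some of the goods, with the coordinatewise least nonnegative envy-free payments. Suppose that every bundle with payment zero has its own unallocated pending good. Then a nonempty set of these bundles can absorb their pending goods so that, after a reassignment, the outcome is envy-free. The enlarged bundles get payments in $[0,1]$, and all other bundles keep their payments.*

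*Proof.* Let $Z=\{j:p_j=0\}$. Draw an arc $i\to j$ if $u_i=v_i(X_j)-p_j$. Every vertex is reachable from $Z$, since otherwise all payments on the unreachable set could be lowered slightly.

For $j\notin Z$, let $\pi(j)$ be the predecessor of $j$ on a shortest path from $Z$. For $j\in Z$ with pending good $g_j$, let $\pi(j)$ attain
$$p'_j=\max_i\bigl(v_i(X_j\cup\{g_j\})-u_i\bigr).$$
Taking $i=j$ shows that $p'_j\ge0$. Since $v_i(X_j)\le u_i$ for all $i$, we have $p'_j\le1$.

The map $\pi$ has a cycle, possibly a fixed point, and this cycle meets $Z$. For each $j$ on the cycle, give bundle $j$ to agent $\pi(j)$. If $j\in Z$, first add $g_j$ and set the payment to $p'_j$. All utilities are unchanged, and no bundle offers any agent $i$ more than $u_i$. ∎

**Lemma 8.** *Let $R$ be a set of goods with $v_i(R)\in[W,2W]$ for all $i$. Deal $R$ in uniformly random order into piles $Y_1,\dots,Y_n$, choosing each pile before seeing the next good. With probability at least $1/2$,*
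$$v_i(Y_j)\le128\,v_{i'}(Y_j)+O(\ln n)\quad\text{for all }i,i',j.$$

*Proof.* Put $\lambda=8\ln(16n)$ and $r=|R|$. The claim is immediate if $W<\lambda$. Otherwise let $t_0=\lceil\lambda r/W\rceil$, and let $R_t$ denote the last $t$ goods.

Chernoff bounds hold for sampling without replacement [11]. For $t=2^at_0\le r$, they place $v_i(R_t)$ within a factor $2$ of its mean, except with probability $2(16n)^{-2^a}$. By a union bound and monotonicity, with probability at least $3/4$ every $i$ satisfies
$$\frac{tW}{4r}\le v_i(R_t)\le\frac{8tW}r\quad(t_0\le t\le r),\qquad v_i(R_{t_0})\le4\lambda+4.\tag{7}$$

Call a step *regular* if, just before it, the agents' values for the undealt set are within a factor $32$ of each other. At a regular step, the next good $g$ satisfies, conditionally on the past,
$$\mathbb E\,e^{v_i(g)/128-v_{i'}(g)}\le1+\mathbb E\,v_i(g)/64-\mathbb E\,v_{i'}(g)/2\le1.$$
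Sum $v_i(g)/128-v_{i'}(g)$ over the regular steps that deal to pile $j$. The exponential of the running sum is a supermartingale. The final sum therefore exceeds $\ln(4n^3)$ with probability at most $1/(4n^3)$.

Take a union bound over $i,i',j$. Under (7), only the last $t_0$ steps can be irregular, and they contribute at most $4\lambda+4$ to $v_i(Y_j)$. ∎

We also use multicolour discrepancy ([6]; see [18, Lemma 2.7 and Section 5]). There is $D=O(\sqrt n)$ such that any set $S$ of goods can be divided in polynomial time into $\ell$ parts, each worth $v_i(S)/\ell\pm D$ to every agent $i$.

Let $V$ be the common value of $T$, and let $B=C_2\sqrt n$ for a large constant $C_2$.

**Algorithm 1.**

1. If $V<2nB$, set $R=T$ and $A_1=\dots=A_n=\emptyset$. Otherwise use discrepancy to divide $T$ into $\lfloor V/(nB)\rfloor$ parts, and let $R$ be one of them. Then use it to divide $T\setminus R$ into $A_1,\dots,A_n$.
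2. Assign the bundles $A_j$ by (E1), and order $R$ uniformly at random.
3. Compute the least nonnegative envy-free payments. In index order, let each bundle with payment zero and no pending good draw the next good of $R$ as its pending good. If a draw finds $R$ exhausted, go to Step 4. Otherwise apply Lemma 7 and repeat Step 3.
4. Assign the at most $n-1$ pending goods by (E1), at most one per agent. Combine the two outcomes by (E2).

**Theorem 1.** *For normalized additive goods with values in $[0,1]$, an envy-free and $O(\sqrt n)$-equitable outcome of cost at most $2$ exists. It can be found in expected polynomial time.*

*Proof.* After Step 1, all values $v_i(A_j)$ lie in an interval of length $4D$. The values $v_i(R)$ are within a factor $2$ of each other, and $v_1(R)/n\le3B$. If $V\ge2nB$, then also $v_1(R)/n\ge B/2$.

Each application of Lemma 7 absorbs a good, so Step 3 terminates. Bundles keep their indices when reassigned. A bundle's payment rises only when it absorbs a good. Hence a bundle that has ever absorbed one has payment at most $1$ from then on.

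Let $Y_j$ be the set of goods drawn by bundle $j$, including its pending good. At the end of Step 3, the holder $a$ of any bundle $k$ satisfies
$$v_a(Y_j)\le v_a(Y_k)+4D+2.$$
This is trivial if $|Y_j|\le1$. Otherwise bundle $j$ has payment at most $1$ and contains all but at most one good of $Y_j$, so the inequality follows from envy-freeness.

Assume the event of Lemma 8. Applying it on both sides gives
$$v_i(Y_j)\le2^{14}v_{i'}(Y_k)+E\quad\text{for all }i,i',j,k,\tag{8}$$
where $E=O(\sqrt n)$ does not depend on $C_2$. The numbers $v_1(Y_k)$ average at most $3B$. So (8) gives $v_i(Y_j)=O(\sqrt n)$ for all $i,j$.

We claim that all payments now lie in $[0,1]$. If $V<2nB$, this holds because they started at zero. Otherwise some $j$ has $v_1(Y_j)\ge B/2$. Choose $C_2$ so that $B/2>E+2^{14}$. Then (8) forces $v_1(Y_k)>1$ for every $k$, so every bundle has absorbed a good.

In Step 4, every bundle has value in $[0,1]$, so the envy-free payments of that step differ by at most $1$. The combined outcome has cost at most $2$, and its utilities differ by $O(\sqrt n)$. Each run takes polynomial time and succeeds with probability at least $1/2$. We check the result and repeat if necessary. ∎

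A cost of $1$ is necessary for every $\delta$. To see this, let everyone value one good at $1$ and all other goods at $0$.

## 7 Minimal payments for a given tolerance

We now construct instances in which only $O(\kappa)$ agents can hold a substantial share of the items. The first step is to find a line segment that stays away from the integer lattice.

**Lemma 9.** *Let $\delta>0$, and let $d\ge1250\,\kappa(n,\delta)$ be an integer. There is $a\in[0,2n]^d$ such that $\operatorname{dist}(ta,\mathbb Z^d)>2\delta$ for all $t\in[1/(2n),1]$.*

*Proof.* Put $A=\sqrt d/(25\delta)$ and $x=\delta^{-2}\ln n$. Since $1+x/\ln(2+x)\ge\frac12\sqrt{2+x}$, we have $A^2\ge\sqrt{2+x}$. Also $d-1\ge1250\ln n/\ln(2+x)$. It follows that $A^{d-1}>75n$.

Choose $a$ uniformly at random. For fixed $t\ge1/(2n)$, the coordinates of $ta$ modulo $1$ are independent and have density at most $2$. The volume bound for a Euclidean ball gives
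$$\Pr[\operatorname{dist}(ta,\mathbb Z^d)\le3\delta]\le\bigl(6\delta\sqrt{2\pi e/d}\bigr)^d\le A^{-d}.$$
Take a net of $[1/(2n),1]$ with spacing $\delta/(2n\sqrt d)$. It has at most $75nA$ points, so some $a$ has distance more than $3\delta$ at all of them. Since $|a|\le2n\sqrt d$, moving from any $t$ to the nearest net point changes the distance by at most $\delta$. ∎

**Lemma 10.** *Let $\delta>0$ and $m\ge n^2$. Let $d$ be a power of two with $1250\,\kappa(n,\delta)\le d\le n/100$. There are normalized instances, one of goods and one of chores, in which every envy-free and $\delta$-equitable outcome costs at least $m/(15d)$. In the instance of goods, at least $n/2$ agents need a subsidy this large.*

*Proof.* Take $a$ from Lemma 9, and let $H$ be a $d\times d$ Hadamard matrix with columns $H_l$. We attach a vector $y(g)\in[-1,1]^d$ to each item.

For each $l$, create $\lfloor a_l\rfloor$ *full* items with vector $H_l$ and one *partial* item with vector $(a_l-\lfloor a_l\rfloor)H_l$. The remaining $m'\ge0.96m$ items are *ordinary* and have vector $-Ha/m'$. Its entries are at most $2nd/m'\le1/48$ in absolute value. We have $y(T)=0$.

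For each $s\le d$, create two agents with item values $(1+y_s(g))/2$ and $(1-y_s(g))/2$. All other agents are *central* and value every item at $1/2$. Everyone values $T$ at $m/2$. To obtain chores, subtract $1$ from every item value.

Fix an envy-free and $\delta$-equitable outcome. Call a central agent *plain* if she holds no partial item. At most $3d$ agents are not plain. Suppose that a plain agent $i$ holds $z_l$ full items of each type $l$ and $tm'$ ordinary items. By Lemma 1,
$$\|H(z-ta)\|_\infty=\|y(X_i)\|_\infty\le2\delta.$$
Since $H^{\mathsf T}H=dI$, we get $|z-ta|\le2\delta$. Lemma 9 now forces $t<1/(2n)$. Moreover, $\sum_lz_l\le d+2\delta\sqrt d\le2d$. Hence $|v_i(X_i)|\le m/(4n)+d$.

The plain agents together hold fewer than half of the ordinary items. Some other agent $j$ therefore holds at least $m'/(6d)$ of them. Each has absolute value at least $0.48$ to her, so $|v_j(X_j)|\ge m/(14d)$. By $\delta$-equitability, every plain agent $i$ satisfies
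$$|p_j-p_i|\ge\frac m{14d}-\frac m{4n}-d-\delta\ge\frac m{15d}.$$
The last step uses $\delta\le d\le n/100$ and $m\ge n^2$. For goods we have $p_j>p_i$, so every plain agent needs a subsidy of at least this amount. ∎

The upper and lower bounds now match.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $m\ge n^2$ and $0\le\delta\le c\sqrt n$.*

*(i) Every normalized additive instance with item values in $[-1,1]$ has an envy-free and $\delta$-equitable outcome of cost $O(m/\kappa(n,\delta))$.*

*(ii) Some such instance of goods, and some such instance of chores, require cost $\Omega(m/\kappa(n,\delta))$.*

*(iii) Among such instances of goods, the worst-case minimum total subsidy is $\Theta(nm/\kappa(n,\delta))$.*

*Proof.* By Lemma 2, part (i) follows from a $\delta$-plan of load $O(m/\kappa)$. It suffices to handle the largest of the three terms of $\kappa$.

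* Giving all items to one agent is a $0$-plan of load $m$. This covers every case in which $\kappa$ is bounded by an absolute constant.
* If $\delta\ge488$, apply Lemma 4 with the largest power of two $k\le(\delta/488)^2$. The load is $O(m/\delta^2+\delta)=O(m/\delta^2)$.
* Let $\gamma$ be the third term of $\kappa$, and put $d=\lfloor c_1\gamma\rfloor$ for a small constant $c_1>0$. If $d<\max\{2,\delta^2\}$, the previous cases suffice. Otherwise, since $d\le\ln n$,
$$C_1d\ln(C_1\sqrt d/\delta)=O\bigl(d\ln(2+\delta^{-2}\ln n)\bigr)=O(c_1\ln n).$$
For small $c_1$ this is at most $\ln n$. Lemma 6 then gives load $O(m/\gamma)$.

For (ii), first suppose that $\delta>0$. Choose a power of two $d\in[1250\kappa,2500\kappa]$. Since $\kappa\le1+\delta^2+2\ln n$, we have $d\le n/100$ when $c$ is small and $n_0$ is large. Apply Lemma 10. For $\delta=0$, use the instances for $\delta=1/n$, where $\kappa\le3$.

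Part (iii) follows from (i) and the last assertion of Lemma 10. ∎

Permitting some envy does not help. If envy is at most $\alpha$ and utilities differ by at most $\delta-\alpha$, the proofs of Lemmas 1 and 10 still apply.

## 8 Conclusions

For normalized additive valuations, large $n$ and $m\ge n^2$, we determined up to constant factors the money needed for envy-freeness and $\delta$-equitability throughout the range $\delta\le c\sqrt n$. For goods, increasing $\delta$ from $c\sqrt n$ to $C\sqrt n$ reduces the worst-case subsidy per agent from order $m/n$ to at most two dollars.

Several questions remain. We do not know whether one dollar suffices above this threshold, or whether a constant suffices there for chores and mixed items. The location of the threshold is known only up to a constant factor. It would also be useful to attain the upper bound of Theorem 2 in polynomial time.

## References

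1. A. Alkan, G. Demange and D. Gale. Fair allocation of indivisible goods and criteria of justice. *Econometrica*, 1991.
2. H. Aziz. Achieving envy-freeness and equitability with monetary transfers. arXiv:2003.08125; *AAAI*, 2021.
3. N. Bansal, A. Laddha and S. Vempala. A unified approach to discrepancy minimization. arXiv:2205.01023.
4. J. Brustle, J. Dippel, V. V. Narayan, M. Suzuki and A. Vetta. One dollar each eliminates envy. *EC*, 2020.
5. S. Chobanyan. Convergence a.s. of rearranged random series in Banach space and associated inequalities. *Probability in Banach Spaces 9*, 1994.
6. B. Doerr and A. Srivastav. Multicolour discrepancies. *Combinatorics, Probability and Computing*, 2003.
7. M. Dupré la Tour and K. Fujii. Discrepancy and fair division for non-additive valuations. arXiv:2509.16802.
8. S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280, 2001.
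9. C.-J. Haake, M. G. Raith and F. E. Su. Bidding for envy-freeness: a procedural approach to $n$-player fair-division problems. *Social Choice and Welfare*, 2002.
10. D. Halpern and N. Shah. Fair division with subsidy. *SAGT*, 2019.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
12. H. Hosseini, S. Pathak, L. Xia and C. Zhang. Simultaneous envy and equitability guarantees. arXiv:2608.26410.
13. J. Kulkarni, V. Reis and T. Rothvoss. Optimal online discrepancy minimization. *STOC*, 2024.
14. R. J. Lipton, E. Markakis, E. Mossel and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.
15. L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.
16. X. Lu, S. Mackenzie and M. Suzuki. Optimal subsidy bounds for goods and chores: one dollar each suffices. arXiv:2607.10089.
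17. P. Manurangsi and R. Meka. Tight lower bound for multicolor discrepancy. *TheoretiCS*, 2026.
18. P. Manurangsi and W. Suksompong. Almost envy-freeness for groups: improved bounds via discrepancy theory. *Theoretical Computer Science*, 2022.
19. L. Pesenti and A. Vladu. Discrepancy minimization via regularization. arXiv:2211.05509.
20. J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 1985.
21. Y. Wang and T. Wei. Achieving equitability with subsidy. arXiv:2505.23251.
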